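# Data-driven Contract Design under Collusion

Claude

*Autonomous unpublished manuscript*

Abstract— **We consider a principal who contracts repeatedly with many agents. Each agent has a private type that sets both his cost of effort and the scale of the noise in his output. Venkitasubramaniam and Gupta showed that a lone agent loses his rent once this noise has been measured, and asked how much rent coalitions can secure. We answer this question when any group of up to $m$ agents in a large population can secretly share output and money. We assume finitely many types, quadratic costs, and light-tailed noise with a bounded density. The principal commits to bounded effort targets and payments of at most linear growth, and must make the gain from collusion vanish as $m\to\infty$. With nonnegative efforts, rational noise scales and $m^\gamma$ rounds, $\gamma$ not an integer, we find her optimal limiting profit exactly. It is a staircase in $\gamma$, given by a one-sided polynomial approximation problem of degree $\lceil\gamma\rceil$. For almost all real noise scales, the same staircase holds below an explicit threshold, and above it she obtains the full surplus. If effort is unrestricted in sign, a test of variances alone is optimal at all sufficiently long horizons that are subexponential in $m$.**

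## I. Introduction

An operator who pays for effort usually knows neither how costly the effort is nor how much was exerted. What she does have is a growing record of outputs. Venkitasubramaniam and Gupta [1] observed that this record can remove an agent's information rent. In their model a more productive agent also has noisier output. He can add to the noise but cannot subtract from it, so a variance test eventually exposes his type. They close by asking what rent a coalition could obtain.

Both of their applications invite collusion. In demand response, the owner of several sites can shift load from one meter to another. In crowdsensing, workers can file completed tasks under one another's accounts. Such transfers defeat the variance test. Two agents with Gaussian noise of scale 5 can divide their total so that it looks exactly like independent noises of scales 1 and 7, because $5^2+5^2=1^2+7^2$. If fees are proportional to scale, as in the leading case of [1], the pair cuts its fees by a fifth.

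Designing against such groups is hard for two reasons: (i) the operator does not know which agents form a group, and (ii) transfers leave only the group's total intact, and the central limit theorem makes the totals of different groups look alike. We must determine how much evidence survives, and what it is worth.

Side trading under moral hazard is studied in [2], and collusion among privately informed agents in [3], [4]. Hidden trades are known to force linear prices [5], and resistance to coalitions with side payments leads to posted prices [6]. Our solution concept is an approximate Bayesian version of the one in [6]. Recent papers design collusion-proof auctions using side information [7], check reports against a certified tally and cancel trade on a mismatch [8], and show that individual audits miss collusion that preserves marginal distributions [9]. To our knowledge, no earlier work determines the value of output data when the colluders can redistribute the outputs themselves.

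We find that the optimal profit per agent and round has the form
$$\frac{(\mathbb E\theta)^2}{2\,\mathbb E\theta+4\rho},$$
where $\theta$ is the type and $\rho$ is the error of a polynomial approximation. The full surplus $\mathbb E\theta/2$ of [1] is the case $\rho=0$. Under the assumptions of Section II, with groups of size up to $m\to\infty$, we prove three results.

- With nonnegative effort and rational noise scales, the $j$-th cumulant of the noise becomes usable when the horizon passes $m^{j-1}$, and not before (Theorem 1).
- With nonnegative effort and generic noise scales, all remaining rent disappears at an explicit polynomial horizon. For Gaussian noise and $M$ types, this horizon is $m^{2M-1}$ (Theorem 2).
- With effort unrestricted in sign, nothing beyond the variance is usable at any horizon $e^{o(m)}$ (Theorem 3).

Several of our tools are borrowed. The two-phase design comes from [1]. The duality between moment matching and polynomial approximation is familiar in statistics [10], as is hiding a moment-matched law in an unknown direction [11]. We also use Edgeworth expansions [12], the second moment method for planted subsets [13], a variant of the correlation bound in [14], and the nondivergence theorem of Kleinbock and Margulis [15].

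Section II gives the model. Section III derives the optimal contract, Section IV treats generic noise scales, and Section V removes the lower bound on effort. Section VI concludes. Complete proofs are in the Appendix.

## II. Mathematical Formulation

A principal deals with $n$ agents for $K$ rounds. All parties are risk neutral.

**Agents.** Agent $i$ has a private type $t_i\in\Theta=\{\theta_1<\dots<\theta_M\}\subset(0,\infty)$, where $M\ge2$. Types are independent draws from a prior $p$ with full support and mean $\bar\theta$. In round $k$ the agent chooses a hidden effort $A_{ik}\in\mathcal A$ at cost $A_{ik}^2/(2t_i)$, and then obtains the raw output
$$Y_{ik}=A_{ik}+Q(t_i)N_{ik}.$$
The scales $q_l=Q(\theta_l)$ satisfy $0<q_1<\dots<q_M$. The $N_{ik}$ are independent copies of a variable $N$ with mean zero, variance one, a bounded density, and $\mathbb Ee^{s|N|}<\infty$ for some $s>0$. We take $\mathcal A=[0,\infty)$ in Sections III and IV, and $\mathcal A=\mathbb R$ in Section V.

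**Principal.** The principal commits to a possibly randomized *scheme*, which is played as follows.

1) Each agent reports a type $\hat t_i$.
2) In round $k$, the principal recommends efforts $a_{ik}\in\mathcal A$, based on all reports and past deliveries.
3) Efforts are exerted, noise is realized, and each agent delivers an output $X_{ik}$.
4) The principal makes payments $w_{ik}$, based on everything she has seen. Steps 2–4 are repeated until $k=K$.

We require, for some constant $B$,
$$|a_{ik}|\le B,\qquad |w_{ik}|\le B(1+|X_{ik}|). \tag{1}$$
This admits the linear contracts of [1]. Without a bound, huge fines could exploit arbitrarily faint evidence [16].

Agent $i$ receives $K^{-1}\sum_k(w_{ik}-A_{ik}^2/(2t_i))$. He is *honest* if $\hat t_i=t_i$, $A_{ik}=a_{ik}$ and $X_{ik}=Y_{ik}$. The principal's *profit* is the expectation of $(nK)^{-1}\sum_{i,k}(X_{ik}-w_{ik})$ under honest play.

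**Rings.** A *ring* is a set $S$ of agents with $1\le|S|\le m$. Its members share their information and payoffs and coordinate their reports and efforts. After seeing their raw outputs, they may deliver any amounts with
$$\sum_{i\in S}X_{ik}=\sum_{i\in S}Y_{ik}.$$
The principal can neither observe nor block these transfers.

**Game Formulation.** We let $m\to\infty$, with $n$ and $K$ depending on $m$. Throughout, we assume
$$n/m^2\to\infty,\qquad \log n=m^{o(1)}. \tag{2}$$
A sequence of schemes satisfying (1) with a common $B$ is *collusion-proof* if the following hold for some $\epsilon_m\to0$.

- **IR:** Under honest play, every agent of every type has expected payoff at least $-\epsilon_m$.
- **CP:** No ring, whatever its members' types, can raise its expected payoff per member by more than $\epsilon_m$ while the other agents are honest.

The *optimal profit* is $\Pi$ if some collusion-proof sequence has profit tending to $\Pi$ and none has a larger limit superior. Since $a-a^2/(2\theta)\le\theta/2$, IR gives $\Pi\le\bar\theta/2$.

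## III. Optimal Contract under Collusion

Let $\kappa_j$ be the $j$-th cumulant of $N$. Put
$$J=\{j\ge2:\kappa_j\ne0\},\qquad J_r=\{j\in J:j\le r\}.$$
Let $\mathcal P_r$ be the space of functions on $\Theta$ spanned by $1$ and the powers $Q^j$, $j\in J_r$. With $\theta\sim p$, define
$$\rho_r=\min\Big\{\mathbb E\big[\tfrac\theta2-P(\theta)\big]:P\in\mathcal P_r,\ P(\theta_l)\le\tfrac{\theta_l}2\ \text{for all }l\Big\},\qquad \Pi_r=\frac{\bar\theta^2}{2\bar\theta+4\rho_r}. \tag{3}$$
Let $P_r$ be a minimizer of this linear program.

The *count vector* $c$ of a group records how many members have each type. For a group of size $b$, let $W_c$ be the sum of its members' noise terms in one round, divided by $\sqrt b$. Write $F_c$ and $f_c$ for the distribution function and density of $W_c$.

---

**Algorithm 1** Two Phase Contract with Group Audits

*Input:* a function $P$ on $\Theta$ with $P(\theta)\le\theta/2$. Set
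$$\rho=\mathbb E[\tfrac\theta2-P(\theta)],\quad \beta=\frac{\bar\theta}{\bar\theta+2\rho},\quad K_0=\Big\lceil\frac K{\log m}\Big\rceil,\quad \eta=\sqrt{\frac{2m\log n}{K_0}}.$$

1. Collect reports. In rounds $k\le K_0$, recommend zero effort and pay nothing.
2. For every $S$ with $1\le|S|\le m$, let $\hat F_S$ be the empirical distribution function of $|S|^{-1/2}\sum_{i\in S}X_{ik}$ over $k\le K_0$. Let $c'$ be the reported count vector of $S$. The set *passes* if $\hat F_S\ge F_{c'}-\eta$ everywhere.
3. If every set passes, recommend $\beta\hat t_i$ and pay $\beta X_{ik}-\beta^2P(\hat t_i)$ in all later rounds. Otherwise recommend zero effort and pay nothing.

---

**Theorem 1:** Let $\mathcal A=[0,\infty)$ and $K=m^{\gamma+o(1)}$, where $\gamma>0$ is not an integer, and put $r=\lceil\gamma\rceil$. For every $Q$, Algorithm 1 with $P=P_r$ is collusion-proof and its profit tends to $\Pi_r$. If the $q_l$ are rational, or if $\gamma<3$, the optimal profit is $\Pi_r$.

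*Proof:* A lie about the $j$-th cumulant moves the law of a ring's normalized total by order $m^{1-j/2}$. Not knowing the membership costs the principal a further factor of about $m$ in sample size. The lie is therefore hidden for about $m^{j-1}$ rounds, and fees can depend on the type only through the cumulants that are visible. The details are in the Appendix. □

By linear programming duality, $\rho_r$ is the largest value of $(\mathbb E_p\theta-\mathbb E_\pi\theta)/2$ over type distributions $\pi$ with $\mathbb E_\pi Q^j=\mathbb E_pQ^j$ for all $j\in J_r$. It measures how much less productive a ring can claim to be without contradicting the data.

For the leading case of [1], with Gaussian noise and $Q(\theta)=\theta$, we have $J=\{2\}$. The best minorant is the chord of $\theta/2$ as a function of $\theta^2$. Hence, for all $r\ge2$,
$$\rho_r=\frac{\mathbb E[(\theta-\theta_1)(\theta_M-\theta)]}{2(\theta_1+\theta_M)}. \tag{4}$$
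With three or more rational types, rent survives every polynomial horizon. Gaussian noise is the only noise for which this can happen. For any other law, $J$ is infinite by Marcinkiewicz's theorem [17], so $\mathcal P_r$ eventually contains all functions on $\Theta$.

As an example, take $\Theta=\{1,5,7\}$, $p=(\frac14,\frac12,\frac14)$ and $Q(\theta)=\theta$. For noninteger $\gamma$, the principal's share of the first best surplus is as follows.

| Noise | $\gamma<1$ | $1<\gamma<3$ | $\gamma>3$ |
|---|---|---|---|
| Gaussian | 9/16 | 9/10 | 9/10 |
| Laplace | 9/16 | 9/10 | 1 |

The profit $\Pi_1$ requires no audit. To earn more, the principal must make one agent's terms depend on the behavior of others.

**Proposition 1:** Suppose each agent's recommendations and payments depend only on his own report and deliveries. Then, at any horizon, a collusion-proof sequence earns at most $\Pi_1$ in the limit.

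*Proof:* One member absorbs the ring's real noise, and the others deliver simulated noise. See the Appendix. □

## IV. Generic Noise Scales

A ring must report a whole number of agents of each type. With rational scales, a large ring can match the required moments exactly. With generic scales it can only approximate them, and eventually no integer lie is accurate enough. Define
$$\Gamma(\gamma)=\frac12\sum_{j\in J}\max(\gamma+1-j,\,0).$$

**Theorem 2:** There is a Lebesgue null set of vectors $(q_1,\dots,q_M)$, depending only on $M$, outside which the following holds. Let $\mathcal A=[0,\infty)$ and $K=m^{\gamma+o(1)}$, where $\gamma>0$ is not an integer. Then the optimal profit is
$$\begin{cases}\Pi_{\lceil\gamma\rceil}&\text{if }\Gamma(\gamma)<M-1,\\ \bar\theta/2&\text{if }\Gamma(\gamma)>M-1.\end{cases}$$

*Proof:* A ring has order $m^{M-1}$ possible lies, and the undetectable region occupies a fraction of about $m^{-\Gamma}$ of their range. The Appendix uses a lattice estimate to show that this volume count gives the right answer for almost all scales. □

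For Gaussian noise the threshold is $\gamma=2M-1$. When $Q(\theta)=\theta$ and $M\ge3$, the profit is constant for $1<\gamma<2M-1$ and then jumps to the first best.

If instead all cumulants of order at least two are nonzero, as for centered exponential noise, the threshold is $2\sqrt M+O(1)$. For rational types with $Q(\theta)=\theta$, full extraction with the same noise requires $\gamma>M-1$. Indeed, by Descartes' rule of signs, $\theta/2\in\mathcal P_r$ exactly when $|J_r|\ge M-1$.

## V. Rent through Added Noise

Algorithm 1 audits at zero effort, where a ring cannot randomize its effort without raising its mean. This device is unavailable if effort can be negative, as when a customer can raise his load as well as lower it. The higher steps of the staircase then disappear, and so does the threshold of Theorem 2.

**Theorem 3:** Let $\mathcal A=\mathbb R$.

(a) If $K/(m\log n)\to\infty$ and $\log K=o(m)$, the optimal profit is $\Pi_2$. This holds for every $Q$ and every noise law allowed in Section II.

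(b) If $N$ is bounded, $Q(\theta)=\theta$ and $(\log K)/m\to\infty$, the optimal profit is $\bar\theta/2$.

*Proof:* The ring claims slightly more variance than it has. It spends the excess on a random effort that corrects the entire law of its total, up to an exponentially small error. The construction and the matching audits are in the Appendix. □

For $Q(\theta)=\theta$ and $M\ge3$, formula (4) at $r=2$ gives $\Pi_2<\bar\theta/2$ for every noise law. With bounded noise, the horizon needed for full extraction is therefore exponential in the size of the ring.

## VI. Concluding Remarks

We determined what output data are worth to a principal who must deter secret rings. Under the stated assumptions, the optimal contract is a common piece rate together with a fee that is a polynomial in the reported noise scale. The horizon, the cumulants of the noise and the presence of an effort floor determine which polynomials can be enforced.

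Several questions remain. We have not treated integer $\gamma$, the boundary $\Gamma=M-1$, horizons with $\log K$ proportional to $m$, or populations with $n=O(m^2)$. Algorithm 1 examines all small groups and cancels every contract after one failure. It would be useful to know the optimal profit when the audit must run in polynomial time or punishment must be local.

## Appendix

Constants $C$ may change from line to line and never depend on $m$ or on the size of a group. Write
$$\Lambda(s)=\log\mathbb Ee^{sN},\qquad \mu_j(z)=\sum_lz_lq_l^j,\qquad \chi^2(g\|f)=\int\frac{(g-f)^2}{f}.$$
Let $V_r=\{z\in\mathbb R^M:\mu_j(z)=0\text{ for all }j\in\{0\}\cup J_r\}$. This is the orthogonal complement of $\mathcal P_r$. For a count vector $c$ of total $b$, the $j$-th cumulant of $W_c$ is
$$\lambda_j(c)=\kappa_jb^{-j/2}\mu_j(c).$$

### Auxiliary Results

**Lemma 1:** For each $\nu\ge1$ there are an integer $R\ge\nu$ and a constant $C$ with the following property. Let $c,c'$ have the same, sufficiently large total $b$, and put $D=\max_{2\le j\le R}|\lambda_j(c)-\lambda_j(c')|$. Then:

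(a) $D\le C\sup_x\big(F_{c'}(x)-F_c(x)\big)+Cb^{-\nu}$.

(b) If $D\le q_1^2/2$, there is a density $\tilde f$ with $f_c\ge(1-b^{-\nu})\tilde f$ and $\chi^2(\tilde f\|f_{c'})\le C(D^2+b^{-\nu})$.

*Proof:* Let $\phi_s$ and $\Phi_s$ be the centered Gaussian density and distribution function of variance $s$. Consider the convex set of $\lambda=(\lambda_2,\dots,\lambda_R)$ with $\lambda_2\in[q_1^2,q_M^2]$ and $|\lambda_j|\le|\kappa_j|q_M^jb^{1-j/2}$. On this set define
$$g_\lambda=\sum_{k=0}^R\frac1{k!}\Big(\sum_{j=3}^R\frac{\lambda_j}{j!}(-\partial_x)^j\Big)^k\phi_{\lambda_2}.$$
Since $\partial_s\phi_s=\frac12\partial_x^2\phi_s$, we have
$$g_\lambda=\phi_{\lambda_2}+\mathcal E,\qquad \frac{\partial g_\lambda}{\partial\lambda_j}=\frac{(-\partial_x)^j\phi_{\lambda_2}}{j!}+\mathcal E\quad(2\le j\le R), \tag{5}$$
where each $\mathcal E$ is bounded in absolute value by $Cb^{-1/2}(1+|x|)^C\phi_{\lambda_2}$.

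Take $\lambda=\lambda(c)$, and compare Fourier transforms. For $|u|\le b^{1/7}$,
$$\log\hat f_c(u)=-\lambda_2u^2/2+\sum_{j=3}^R\lambda_j(\mathrm iu)^j/j!+O(b^{-(R-1)/2}|u|^{R+1}).$$
The sum is $O(b^{-1/2}|u|^3)=o(1)$. Expanding the exponential gives
$$|\hat f_c-\hat g_\lambda|\le Cb^{-(R-1)/2}(1+|u|)^{3R+3}e^{-\lambda_2u^2/2}.$$
On $|u|>b^{1/7}$, both transforms have $L^1$ norm smaller than any power of $1/b$. This is clear for $\hat g_\lambda$. For $\hat f_c$, use the bound $e^{-\lambda_2u^2/4}$ up to $|u|=\epsilon\sqrt b$, for a small fixed $\epsilon$. Beyond that point, use that the characteristic function of $N$ is square integrable and has modulus bounded away from 1 outside each neighborhood of 0. Fourier inversion gives $\|f_c-g_\lambda\|_\infty\le Cb^{-(R-1)/2}$.

Let $T=2q_M\sqrt{(\nu+1)\log b}$. Since $\Lambda(s)\le s^2$ for small real $s$, Chernoff's bound gives $\Pr(|W_c|>T)\le b^{-\nu}$. Also $\int_{|x|>T}|g_\lambda|\le Cb^{-\nu}$. Choose $R$ with $(R-1)/2\ge\nu+2(\nu+1)q_M^2/q_1^2$. Then, for every $s\in[q_1^2,q_M^2]$,
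$$|f_c-g_\lambda|\le Cb^{-\nu}\phi_s\ \text{ on }[-T,T],\qquad \|f_c-g_\lambda\|_1\le Cb^{-\nu}. \tag{6}$$
The same holds for $c'$ and $\lambda'=\lambda(c')$.

(a) Integrating (5) along the segment from $\lambda$ to $\lambda'$ gives, uniformly in $x$,
$$F_{c'}-F_c=\sum_{j=2}^R\frac{\lambda'_j-\lambda_j}{j!}(-\partial_x)^j\Phi_{\lambda_2}+O(D^2+Db^{-1/2}+b^{-\nu}).$$
A nontrivial combination of these derivatives is nonzero and has integral zero, so its supremum is positive. By homogeneity and compactness, the supremum of the displayed sum is at least $D/C$. This proves (a) when $D$ is below a small constant.

Otherwise, for large $b$, the two variances differ by at least that constant. Both distribution functions are within $O(b^{-1/2})$ of centered Gaussians, so $\sup(F_{c'}-F_c)$ is bounded away from zero. Since $D$ is bounded, (a) follows.

(b) Let $\tilde f$ be $f_c$ conditioned on $[-T,T]$, and put $s=\lambda'_2$. The segment from $\lambda$ to $\lambda'$ has variances at most $3s/2$. On $[-T,T]$, (5) and (6) therefore give
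$$f_{c'}\ge\phi_s/2,\qquad |\tilde f-f_{c'}|\le C(D+b^{-\nu})(1+|x|)^C\phi_{3s/2}.$$
The function $\phi_{3s/2}^2/\phi_s$ has Gaussian tails, so this interval contributes at most $C(D+b^{-\nu})^2$ to $\chi^2$. Its complement contributes $\Pr(|W_{c'}|>T)\le b^{-\nu}$. □

Everything the principal does is a function of her own randomization and of the *data*, by which we mean the reports and the residuals $Z_{ik}=X_{ik}-a_{ik}$.

Fix a list of $m$ types, called slots, with count vector $c'$, and fix a density $\tilde f$. For an injection $\sigma$ of the slots into the agents, define a law $\mathbb P_\sigma$ of the data as follows.

- The chosen agents report the types of their slots. All other agents are honest.
- Independently in each round, the sum of the chosen agents' residuals, divided by $\sqrt m$, has density $\tilde f$.
- Given this sum, those residuals have the conditional law they would have under honest play by the reported types.

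**Lemma 2:** Suppose $\min_lc'_l\ge\alpha m$ for a fixed $\alpha>0$, and $K\chi^2(\tilde f\|f_{c'})/m\to0$. Fix the values of $\sigma$ at one or two slots, and let $\bar{\mathbb P}$ be the uniform average of $\mathbb P_\sigma$ over the remaining choices. Let $\mathbb P_0$ be the honest law, conditioned on the fixed agents having the types of their slots. Then $\chi^2(\bar{\mathbb P}\|\mathbb P_0)\to0$, uniformly in the fixed choices.

*Proof:* Put $\ell=\tilde f/f_{c'}$ and $\chi^2=\chi^2(\tilde f\|f_{c'})$. The ratio $L_\sigma=d\mathbb P_\sigma/d\mathbb P_0$ is a product of two kinds of factors. Each free slot, of type $\theta_l$ and occupied by agent $i$, contributes $\mathbf 1\{\hat t_i=\theta_l\}/p_l$. Each round contributes $\ell$ evaluated at the normalized sum.

Consider one round with the types fixed. Let $\ell-1=\sum_{U\ne\emptyset}\ell_U$ be the orthogonal Hoeffding decomposition in the $m$ independent residuals. For a subset $O$ of these agents,
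$$\operatorname{Var}\mathbb E[\ell\mid Z_O]=\sum_{\emptyset\ne U\subseteq O}\mathbb E\ell_U^2.$$
By symmetry, $\mathbb E\ell_U^2$ depends only on the count vector of $U$. Among the nonempty sets with a given count vector, the fraction contained in $O$ is at most $|O|/(\alpha m)$. The variance is thus at most $\chi^2|O|/(\alpha m)$.

Now let the ranges of $\sigma$ and $\sigma'$ meet in $O$, and let $H$ count the agents of $O$ other than the fixed ones. If the two injections assign conflicting types, then $L_\sigma L_{\sigma'}=0$. Otherwise the two factors $\ell$ in each round are independent given $Z_O$, and Cauchy–Schwarz gives
$$\mathbb E_0L_\sigma L_{\sigma'}\le p_{\min}^{-H}\Big(1+\frac{\chi^2|O|}{\alpha m}\Big)^K\le e^{2x}\Big(\frac{e^x}{p_{\min}}\Big)^H,\qquad x=\frac{K\chi^2}{\alpha m}\to0.$$
For independent uniform $\sigma,\sigma'$, the variable $H$ is hypergeometric and $\mathbb E\binom Hj\le(m^2/n)^j/j!$. Hence $\mathbb Ey^H\le\exp((y-1)m^2/n)$ for $y\ge1$. By (2), the second moment of $d\bar{\mathbb P}/d\mathbb P_0$ tends to 1. □

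Call a full-support distribution $\pi$ on $\Theta$ a *disguise* if, for all large $m$, there are count vectors $c,c'$ of total $m$, a random variable $\xi$ independent of $W_c$, a density $\tilde f$ and a number $\delta\ge0$ such that $c/m\to p$, $c'/m\to\pi$, and
$$f_{W_c+\xi}\ge(1-\delta)\tilde f,\qquad K\delta\to0,\qquad \frac Km\chi^2(\tilde f\|f_{c'})\to0,\qquad \mathbb E\xi^2=o(m). \tag{7}$$
When $\mathcal A=[0,\infty)$ we also require $\xi=0$. Note that $p$ itself is a disguise.

**Lemma 3:** Suppose $p+z$ is a limit of disguises for every sufficiently small $z\in V_r$. Then every collusion-proof sequence has profit at most $\Pi_r+o(1)$.

*Proof:* Choose a round $k$ and distinct agents $I,I'$ uniformly. Pass to a subsequence attaining the limit superior of the profit, along which the following honest expectations converge:
$$\mathbb E[w_{Ik}\mid t_I=\theta_l]\to w_l,\qquad \mathbb E[a_{Ik}^2\mid t_I=\theta_l]\to s_l,$$
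$$\mathbb E[a_{Ik}a_{I'k}\mid t_I=\theta_l,\ t_{I'}=\theta_{l'}]\to G_{ll'}.$$

*Step 1: a deviation.* Let $\pi$ be a disguise. Give the slots true types with counts $c$ and reports with counts $c'$, and place them on agents by a uniform $\sigma$. Let $\bar t$ be the ring's mean true type and $\bar a_k$ its mean recommendation. In round $k$ the ring draws a fresh copy $\xi_k$ of $\xi$ and exerts
$$A_{ik}=\frac{t_i}{\bar t}\Big(\bar a_k+\frac{\xi_k}{\sqrt m}\Big).$$
Its cost per member is $(\bar a_k+\xi_k/\sqrt m)^2/(2\bar t)$. Its total raw output is $m\bar a_k+\sqrt m\,\zeta_k$, where the $\zeta_k$ are independent copies of $W_c+\xi$.

The ring marks round $k$ as *good* with probability $(1-\delta)\tilde f(\zeta_k)/f_{W_c+\xi}(\zeta_k)$. As long as every round has been good, it draws its residuals from the honest law for the reported types, conditioned on their sum being $\sqrt m\,\zeta_k$. From the first bad round on, it divides $\sqrt m\,\zeta_k$ equally.

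Rounds $1,\dots,k$ are all good with probability $(1-\delta)^k$, whatever $\sigma$ is. On this event the data through round $k$ have the law given by $\mathbb P_\sigma$. By (1), (7) and Cauchy–Schwarz, the complementary event contributes $o(1)$ to each expected payment and cost.

Payments and recommendations have bounded second moments under $\mathbb P_0$. Lemma 2 and Cauchy–Schwarz therefore let us replace their expectations under $\bar{\mathbb P}$ by those under $\mathbb P_0$, with uniform error $o(1)$. Fixing one slot shows that the mean payment tends to $\sum_l\pi_lw_l$. Fixing two slots shows that the mean of $\bar a_k^2$ tends to $\pi^{\mathsf T}G\pi$. The honest payoff of the same ring is found in the same way, using $c'=c$ and $\tilde f=f_c$. Averaging CP over $\sigma$ gives
$$\sum_lp_l\Big(w_l-\frac{s_l}{2\theta_l}\Big)\ge\sum_l\pi_lw_l-\frac{\pi^{\mathsf T}G\pi}{2\bar\theta}. \tag{8}$$
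By continuity, (8) also holds for limits of disguises.

*Step 2: effort is proportional to type.* Cauchy–Schwarz, applied to two slots of the honest ring, gives $G_{ll'}\le\sqrt{s_ls_{l'}}$. Taking $\pi=p$ in (8), we obtain
$$\bar\theta\sum_l\frac{p_ls_l}{\theta_l}\le p^{\mathsf T}Gp\le\Big(\sum_lp_l\sqrt{s_l}\Big)^2\le\bar\theta\sum_l\frac{p_ls_l}{\theta_l}.$$
Equality holds throughout. Hence $\sqrt{s_l}=\beta\theta_l$ and $G_{ll'}=\beta^2\theta_l\theta_{l'}$ for some $\beta\ge0$.

*Step 3: the fee is a polynomial.* Put $d_l=\beta^2\theta_l-w_l$. For $\pi=p+z$, inequality (8) becomes
$$\sum_lz_ld_l\ge-\frac{\beta^2}{2\bar\theta}\Big(\sum_lz_l\theta_l\Big)^2.$$
Replace $z\in V_r$ by $\pm\epsilon z$ and let $\epsilon\to0$. This shows that $d\perp V_r$, so $d\in\mathcal P_r$.

IR gives $d_l\le\beta^2\theta_l/2$. By (3), $\sum_lp_ld_l\le\beta^2(\bar\theta/2-\rho_r)$, which also holds when $\beta=0$. The limiting mean effort of type $\theta_l$ is at most $\sqrt{s_l}$. The limiting profit is therefore at most
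$$\sum_lp_l(\beta\theta_l-w_l)\le\beta\bar\theta-\beta^2(\bar\theta/2+\rho_r)\le\Pi_r.\qquad\square$$

**Lemma 4:** Run Algorithm 1 with any $K_0=o(K)$ and any audit of the first $K_0$ rounds. Suppose that:

(i) honest play passes with probability $1-o(1)$, uniformly in the types;

(ii) for each $\epsilon>0$, the probability that a ring passes while $\sum_{i\in S}(P(t_i)-P(\hat t_i))>\epsilon|S|$ tends to 0, uniformly over rings, types and deviations.

Then the schemes are collusion-proof, and the profit tends to $\bar\theta^2/(2\bar\theta+4\rho)$.

*Proof:* A ring earns at most zero in an unpaid round. In a paid round its transfers cancel, because the piece rate is common. Its conditional expected payoff is then at most $\beta^2\sum_{i\in S}(t_i/2-P(\hat t_i))$.

By (i), honest play gives agent $i$ the payoff $(1-o(1))\beta^2(t_i/2-P(t_i))\ge0$. This proves IR, and (ii) gives CP. The profit tends to $\beta\bar\theta-\beta^2(\bar\theta/2+\rho)$, which is the stated value. □

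### Proof of Theorem 1

Use Lemma 1 with $\nu=r+1$.

*Achievability.* By [18], an empirical distribution function of $K_0$ samples differs from the true one by more than $\eta$ with probability at most $2e^{-2K_0\eta^2}=2n^{-4m}$. At most $n^m$ sets are tested, so Lemma 4(i) holds. If $r=1$, then $P_r$ is constant and (ii) is trivial. Assume now that $\gamma>1$, so $\eta=m^{(1-\gamma)/2+o(1)}\to0$.

Consider a ring of size $b$ with true counts $c$ and reported counts $c'$. Efforts are nonnegative, so its delivered total is at least its total noise in every round. Outside an event of probability at most $2n^{-4m}$, it follows that $\hat F_S\le F_c+\eta$, whatever the ring does. Passing then requires
$$\sup_x\big(F_{c'}(x)-F_c(x)\big)\le2\eta. \tag{9}$$

Take any sequence of pairs satisfying (9) as $m\to\infty$, and put $z=c'-c$. Every subsequence has a further subsequence of one of two kinds.

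- *The pair is constant.* Then $F_{c'}\le F_c$. The means are equal, so the laws are equal, and $\mu_j(z)=0$ for all $j\in J$.
- *The size $b$ tends to infinity.* Since $b\le m$, we have $\eta\le b^{(1-\gamma)/2+o(1)}$. Lemma 1(a) gives
$$|\mu_j(z)|\le b^{1-\tau_j+o(1)}\quad(j\in J_r),\qquad \tau_j=\frac{\gamma+1-j}2>0. \tag{10}$$

In both cases $b^{-1}\sum_lz_lP_r(\theta_l)\to0$. This proves (ii), and Lemma 4 applies.

*Optimality.* Fix a small $z\in V_r$. Suppose there are integer vectors $z_m$ with zero sum such that, for some $\epsilon>0$,
$$z_m/m\to z,\qquad |\mu_j(z_m)|\le m^{1-\tau_j-\epsilon}\quad(j\in J_r). \tag{11}$$
Choose counts with $c/m\to p$ and put $c'=c+z_m$. Cumulants of order $j\le r$ then differ by $O(m^{(1-\gamma)/2-\epsilon})$. Those of order $r<j\le R$ differ by $O(m^{(1-r)/2})$. Since $r>\gamma$, we get $KD^2/m\to0$.

Also $D\le q_1^2/2$ eventually, because $D\to0$ if $r\ge2$ and $z$ is small if $r=1$. Lemma 1(b) now gives (7) with $\xi=0$ and $\delta=m^{-\nu}$. Thus $p+z$ is a disguise, and Lemma 3 applies.

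It remains to find $z_m$. If the $q_l$ are rational, $V_r$ is spanned by integer vectors, so we can take $z_m\in V_r\cap\mathbb Z^M$ within bounded distance of $mz$. If $\gamma<3$, every $\tau_j$ is below 1, so any zero-sum integer vector within bounded distance of $mz$ satisfies (11). □

### Proof of Proposition 1

Let $\pi$ be any full-support distribution, and choose counts with $c/m\to p$ and $c'/m\to\pi$. The ring uses the efforts from Lemma 3 with $\xi=0$. It gives $m-1$ members fresh independent residuals with the honest laws of their reported types. The last member delivers the remainder, whose expected absolute value is $O(\sqrt m)$.

The first $m-1$ members are treated exactly as honest agents of their reported types would be. By (1), the last member changes the payoff per member by $o(1)$. Hence (8) holds for every such $\pi$, and Steps 2 and 3 of Lemma 3 apply with $r=1$. □

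### Proof of Theorem 2

Let $\mathbb Z_0^M$ be the lattice of integer vectors with zero sum. For a set $E$ of $M-1$ positive integers, consider the map $z\mapsto(\mu_j(z))_{j\in E}$. In the basis $e_l-e_M$, $l<M$, its matrix is $T_E(q)=(q_l^j-q_M^j)$. This matrix is invertible, because a nonzero polynomial with at most $M$ terms has at most $M-1$ positive roots.

**Lemma 5:** For almost every $q$, the following holds for all $E$ and all $\tau\in\mathbb R^E$. As $b\to\infty$, every successive minimum of $\mathbb Z_0^M$ in the norm
$$\|z\|_b=\max_{j\in E}b^{\tau_j-1}|\mu_j(z)|$$
equals $b^{\bar\tau-1+o(1)}$, where $\bar\tau$ is the mean of the $\tau_j$.

*Proof:* Put $k=M-1$. We use the following case of [15, Theorem 5.2], whose regularity hypothesis holds for polynomials by [19, Lemmas 3.1 and 3.2].

> Let $U\subset\mathbb R^M$ be a ball. Let $h$ map its $3^k$-fold dilate into $GL_k(\mathbb R)$, with polynomial entries. Suppose $0<\varrho\le1/k$ and $\sup_{q\in U}\|h(q)v\|\ge\varrho$ for every nonzero $v\in\bigwedge^i\mathbb Z^k$, $1\le i\le k$. Then, for $0<\epsilon\le\varrho$, the set of $q\in U$ for which $h(q)\mathbb Z^k$ has a nonzero vector shorter than $\epsilon$ has measure at most $C(\epsilon/\varrho)^\alpha|U|$. The constants $C,\alpha>0$ depend only on $M$ and the degrees.

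Take a ball whose dilate lies in $\{0<q_1<\dots<q_M\}$. Let $h(q)=\operatorname{diag}(e^{y_j})T_E(q)$, where $y\in\mathbb Z^E$ has zero sum. Given a nonzero $v\in\bigwedge^i\mathbb Z^k$, let $I$ index the $i$ largest $y_j$. Then $\sum_{j\in I}y_j\ge0$.

The $I$-coordinate of $T_E(q)v$ is an integer polynomial in $q$ of bounded degree. At $q_M=0$ it equals
$$\sum_{|L|=i}v_L\det(q_l^j)_{j\in I,\,l\in L}.$$
These determinants are nonzero polynomials, and different sets $L$ give different monomials. The coordinate is therefore a nonzero polynomial. By equivalence of norms, its supremum on $U$ is at least some $\varrho>0$ independent of $v$ and $y$.

Apply the quoted result with $\epsilon=e^{-\delta|y|}$ and use the Borel–Cantelli lemma. For almost every $q$ and every $\delta>0$, the shortest nonzero vector of $h(q)\mathbb Z^k$ has length at least a positive constant times $e^{-\delta|y|}$, for all such $y$. The bound extends to real zero-sum $y$, each of which is within bounded distance of an integer one. Countably many balls and sets $E$ suffice.

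Now put $y_j=(\tau_j-\bar\tau)\log b$. The first minimum is at least $b^{-o(1)}$, and the covolume does not depend on $b$. By Minkowski's second theorem, all the minima are $b^{o(1)}$. Multiplying by $b^{\bar\tau-1}$ proves the lemma. □

Let $r=\lceil\gamma\rceil$. If $|J_r|\ge M-1$, then $\mathcal P_r$ contains all functions on $\Theta$. In that case $\Pi_r=\bar\theta/2$, and the achievability part of Theorem 1 proves the claim.

Otherwise choose $E\supset J_r$. Take $\tau_j$ as in (10) for $j\in J_r$, and $\tau_j=0$ for the other $j\in E$. Then $\bar\tau=\Gamma(\gamma)/(M-1)$.

*Case $\Gamma<M-1$.* The covering radius of a lattice is at most the sum of its successive minima. By Lemma 5, there is an $\epsilon>0$ such that each $z\in V_r$ has an approximation $z_m\in\mathbb Z_0^M$ with $\|z_m-mz\|_m\le m^{-\epsilon}$ for large $m$. Since $T_E(q)$ is invertible and all $\tau_j\ge0$, this gives (11). The proof of Theorem 1 then shows that the optimal profit is $\Pi_r$.

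*Case $\Gamma>M-1$.* Run Algorithm 1 with $P(\theta)=\theta/2$. We claim that (9) forces $c=c'$ for large $m$. If not, pass to a subsequence of one of the two kinds listed after (9), with $z=c'-c\ne0$.

If the pair is constant, then $\mu_j(z)=0$ for $j\in J_r$, so $\|z\|_m=O(1/m)$. If $b\to\infty$, then (10) and $\sum_l|z_l|\le2b$ give $\|z\|_b\le b^{o(1)}$. Both contradict Lemma 5, since $\bar\tau>1$. Lemma 4 now gives the profit $\bar\theta/2$. □

### Proof of Theorem 3

*Optimality in (a).* We show that every full-support $\pi$ with $v=\mu_2(\pi)-\mu_2(p)>0$ is a disguise. Each $p+z$ with small $z\in V_2$ is a limit of such distributions, so Lemma 3 will give the bound $\Pi_2$.

Choose counts with $c/m\to p$ and $c'/m\to\pi$, and define
$$\psi(s)=\sum_l\frac{c'_l-c_l}{m}\Lambda(q_ls).$$
Then $\psi(0)=\psi'(0)=0$ and $\psi''(0)\to v$. Fix a small $h>0$. For large $m$, on the square $|\operatorname{Re}s|,|\operatorname{Im}s|\le h$, each $\Lambda(q_ls)$ is analytic, $\psi'''$ is uniformly bounded, and $|\psi''-v|\le v/2$. For $x,u\in[-h,h]$ this gives
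$$\psi(x)\le vx^2,\qquad \operatorname{Re}\psi(x+\mathrm iu)\le\psi(x)-vu^2/4. \tag{12}$$
Define the real function
$$g(y)=\frac1{2\pi}\int_{-h}^he^{m\psi(\mathrm iu)-\mathrm iuy}\,du.$$
Move the contour to $\operatorname{Re}s=x$, where $|x|\le h/4$ and $xy\ge0$. By (12), the horizontal segments contribute at most $Ce^{-mvh^2/8}/(1+|y|)$ in absolute value. Put $y_0=mvh/8$, and choose $x$ as follows.

- If $|y|\le y_0$, choose $x$ with $\psi'(x)=y/m$. Rescale $u$ by $\sqrt m$ and use (12) for domination. The vertical segment contributes $e^{m\psi(x)-xy}(2\pi m\psi''(x))^{-1/2}(1+o(1))$, uniformly in $y$. This is positive.
- If $|y|>y_0$, choose $x=\operatorname{sgn}(y)h/16$. The vertical segment contributes at most $Ce^{-h|y|/32}$ in absolute value.

Hence $g_+=\max(g,0)\mathbf 1_{[-y_0,y_0]}$ differs from $g$ in $L^2$ by an amount exponentially small in $m$.

Let $f$ and $f^*$ be the densities of $\sqrt mW_c$ and $\sqrt mW_{c'}$. The Fourier transform of $f*g$ is that of $f^*$ restricted to $[-h,h]$. The omitted part is exponentially small in $L^2$, by the properties of the characteristic function used in Lemma 1. By Plancherel's theorem and Young's inequality, $\|f*g_+-f^*\|_2$ is exponentially small.

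The $L^1$ distance is also exponentially small. On $[-2y_0,2y_0]$ this follows from Cauchy–Schwarz. Outside that interval it follows from Chernoff's bound and $\|g_+\|_1\le Cm$. In particular, $\|g_+\|_1$ is exponentially close to 1.

Let $\sqrt m\,\xi$ have density $g_+/\|g_+\|_1$. The total variation distance $\delta$ between $W_c+\xi$ and $W_{c'}$ is then exponentially small. Put
$$\tilde f=\frac{\min(f_{W_c+\xi},\,f_{c'})}{1-\delta},$$
so that $\chi^2(\tilde f\|f_{c'})\le\delta/(1-\delta)$. Both $W_c$ and $W_c+\xi$ are tight, so $\xi$ is tight. Since $\xi/\sqrt m$ is bounded, $\mathbb E\xi^2=o(m)$. Finally, $\log K=o(m)$ gives the remaining conditions in (7).

*Achievability in (a).* The coefficient of $Q^2$ in $P_2$ is nonnegative, since otherwise the constant $\theta_1/2$ would be a better minorant. Choose $K_0=o(K)$ and $L\to\infty$ so that
$$\eta'=L^2\sqrt{2m\log n/K_0}\to0.$$
Let $\zeta_k=|S|^{-1/2}\sum_{i\in S}X_{ik}$. In Algorithm 1, let $S$ pass if
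$$\frac1{K_0}\sum_{k\le K_0}\min(\zeta_k^2,L^2)\le\lambda_2(c')+\eta'.$$
Hoeffding's inequality and a union bound give Lemma 4(i).

For a ring, $\zeta_k$ is a fresh copy of $W_c$ plus a number $x$ chosen beforehand. If $|x|\le L/2$, restricting to $|W_c|\le L/2$ and using $\mathbb EW_c=0$ gives
$$\mathbb E\min((x+W_c)^2,L^2)\ge\lambda_2(c)-3\,\mathbb E[W_c^2;|W_c|>L/2]=\lambda_2(c)-O(L^{-2}).$$
The error is uniform in $c$ because the fourth moments are bounded. If $|x|>L/2$, the expectation is at least $(L/4)^2\Pr(|W_c|\le L/4)$, which exceeds $\lambda_2(c)$ for large $L$.

By the Azuma–Hoeffding inequality, outside an event of vanishing probability, passing implies $\lambda_2(c')\ge\lambda_2(c)-o(1)$. This gives Lemma 4(ii) for $P_2$.

*Part (b).* Let $x_-<x_+$ be the endpoints of the support of $N$. Use $P(\theta)=\theta/2$ and $K_0=\lceil\sqrt K\rceil$. Let the audit require $X_{ik}\in[\hat t_ix_-,\hat t_ix_+]$ for all $i$ and all $k\le K_0$. Honest agents always pass.

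Suppose a ring has $\sum_{i\in S}(t_i-\hat t_i)>2\epsilon|S|$, and put $\delta=\epsilon(x_+-x_-)/\theta_M$. In a given round, consider the event that all its $N_{ik}$ lie within $\delta$ of $x_+$, and the corresponding event for $x_-$. The noise totals on these two events differ by more than $(x_+-x_-)\sum_{i\in S}\hat t_i$, which is the length of the permitted range for the ring's total. Whatever efforts were chosen, at least one of the two events forces failure.

Each event has probability at least $e^{-Cm}$, with $C$ depending on $\epsilon$. The ring therefore passes with probability at most $\exp(-K_0e^{-Cm})\to0$. Lemma 4 completes the proof. □
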